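# A Short Proof of the Wilks Theorem for a Split-Sample Test of a Mean Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Qi and Wang [*Statist. Sci.* **29** (2014) 113–127] proposed an empirical likelihood test for a mean vector. Under moment and nondegeneracy conditions, its null limit is chi-square with two degrees of freedom, whether the dimension is fixed or divergent. We give a short, self-contained proof of this theorem. One least squares fit bounds the likelihood between two explicit products, and one characteristic function expansion gives their common limit. The proof needs only a Lindeberg condition on the two estimating functions and a nonconstant sum of coordinates, both of which follow from the original assumptions. Under the same two conditions it also gives the asymptotic power formula, which was originally proved under a factor model.

*Key words and phrases:* Empirical likelihood, high-dimensional mean, Lindeberg condition, Wilks theorem.

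## 1. Introduction

Let $X_1,\ldots,X_n$ be independent copies of a random vector in $\mathbb R^d$ with mean $\mu$ and finite covariance matrix $\Sigma$, and consider the hypothesis $H_0:\mu=\mu_0$. For fixed $d$, standard choices are Hotelling's test and the empirical likelihood test of Owen (1988, 1990). For growing $d$, Bai and Saranadasa (1996) and Chen and Qin (2010) developed statistics that do not invert the sample covariance matrix. Peng, Qi and Wang (2014), referred to below as PQW, obtained one calibration for both regimes. They pair the observations and apply empirical likelihood to two scalar equations. Their main result, Theorem 1 of that paper, is a Wilks theorem for this statistic.

Known proofs of such a theorem have two parts. The probabilistic part gives a central limit theorem for the estimating functions, a law of large numbers for their squares, and a bound on their maximum. PQW use Lyapunov's theorem for the first, and the inequalities of von Bahr–Esseen and Dharmadhikari–Jogdeo for the second.

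The analytic part compares the log-likelihood ratio with a quadratic form. Following Owen, PQW introduce a Lagrange multiplier, bound it, expand it and substitute the expansion into the likelihood. Hjort, McKeague and Van Keilegom (2009) approximate the dual problem instead, assuming that the origin lies inside the convex hull of the estimating functions with probability tending to one. Peng and Schick (2013, Lemma 5.2 and Theorem 6.1) remove that assumption and turn the multiplier argument into deterministic inequalities.

The closest work to ours is Namkoong (2026, Lemma 1 and Appendix A.1), which builds on Duchi, Glynn and Namkoong (2021). It works directly with the weights, so that only an explicit linear tilt has to be small. It covers general divergences, uses a local inversion of the derivative of the divergence, and takes the three probabilistic statements as assumptions.

We also use explicit weights, and that strategy should be credited to these earlier papers. Our contribution is to reduce each part of the proof to one short calculation. Regress the constant $1$ on the estimating functions, without intercept, and let $h_j$ be the fitted values. If all $|h_j|<1$, the empirical likelihood ratio $L$ satisfies
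$$
\prod_j(1-h_j)e^{h_j}\ \le\ L\ \le\ \prod_j(1+h_j)^{-1}.
$$
The left inequality uses the residuals as weights; these are the Euclidean likelihood weights (see Owen, 2001). The right inequality is weak duality, which here is just the arithmetic–geometric mean inequality. The logarithms of the two sides agree to second order. No maximizer, convex hull argument or implicitly defined quantity appears.

For the probabilistic part, we apply the textbook characteristic function proof of Lindeberg's theorem jointly to the sum and the sum of squares. This gives the central limit theorem and the law of large numbers at once. The link between these two limits goes back to Raikov; see Giné (1980). The same two calculations also replace the long proof of the power formula in PQW.

Section 2 defines the test and states the results, and Section 3 proves them. Since the test is unchanged, we refer to PQW for simulations.

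## 2. Methodology

The dimension $d$, the law of $X_1$ and the vector $\mu_0$ may all depend on $n$. Put $m=\lfloor n/2\rfloor$ and $\mathbf 1_d=(1,\ldots,1)^T$. For $j=1,\ldots,m$, let $Y_j(\mu)=(u_j(\mu),v_j(\mu))^T$, where
$$
u_j(\mu)=(X_j-\mu)^T(X_{j+m}-\mu),\qquad v_j(\mu)=\mathbf 1_d^T(X_j+X_{j+m}-2\mu).
$$
For vectors $y_1,\ldots,y_m$, define
$$
L(y_1,\ldots,y_m)=\sup\Bigl\{\prod_{j=1}^m w_j:\ w_j\ge0,\ \sum_{j=1}^m w_j=m,\ \sum_{j=1}^m w_jy_j=0\Bigr\},
\tag{1}
$$
with $\sup\emptyset=0$. The statistic of PQW is
$$
\tilde l(\mu_0)=-2\log L\bigl(Y_1(\mu_0),\ldots,Y_m(\mu_0)\bigr).
$$

Write $\pi_{11}=\operatorname{tr}(\Sigma^2)$ and $\pi_{22}=2\,\mathbf 1_d^T\Sigma\mathbf 1_d$. Like PQW, we assume $\pi_{22}>0$, which says that $\mathbf 1_d^TX_1$ is nonconstant and implies $\pi_{11}>0$. With $\mu$ the true mean, set
$$
W_j=\Bigl(\frac{u_j(\mu)}{\sqrt{\pi_{11}}},\ \frac{v_j(\mu)}{\sqrt{\pi_{22}}}\Bigr)^T .
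$$
We use Lindeberg's condition in the form
$$
E\bigl\{\|W_1\|^2\min(1,\|W_1\|/\sqrt m)\bigr\}\to0,
\tag{2}
$$
and Lyapunov's condition,
$$
E\|W_1\|^{2+\delta}=o(n^{\delta/2})\quad\text{for some fixed }\delta>0 .
\tag{3}
$$

**Theorem 1.** *Assume $\pi_{22}>0$. Then (3) implies (2). If (2) and $H_0$ hold, then $\tilde l(\mu_0)\xrightarrow{d}\chi^2_2$ as $n\to\infty$.*

This contains Theorem 1 of PQW. Their moment assumptions are that, for some $\delta>0$, both
$$
\frac{E|u_1(\mu)|^{2+\delta}}{\pi_{11}^{(2+\delta)/2}}\qquad\text{and}\qquad
\frac{E|v_1(\mu)|^{2+\delta}}{(\pi_{22}/2)^{(2+\delta)/2}}
$$
are $o(n^{(\delta+\min(\delta,2))/4})$. This exponent is at most $\delta/2$, so (3) follows.

The next result gives sufficient conditions in terms of the coordinates. Let $\lambda_1\le\cdots\le\lambda_d$ be the eigenvalues of $\Sigma$.

**Corollary 1.** *Suppose that $\liminf_n\lambda_1>0$ and that, for some $\delta>0$,*
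$$
\frac1d\sum_{r=1}^dE|X_{1,r}-\mu_r|^{2+\delta}=O(1),\qquad d=o(n^{\delta/(2+\delta)}).
$$
*Then (3) holds, and so $\tilde l(\mu_0)\xrightarrow{d}\chi^2_2$ under $H_0$.*

The growth rate is that of Corollary 1 in PQW when $\delta\le2$. For $\delta>2$ it improves their rate $d=o(n^{1/2})$.

No restriction on $d$ is needed in the following factor model, used by PQW.

*Model B.* $X_j=\mu+\Gamma Z_j$, where $\Gamma$ is a $d\times k$ matrix and the $Z_j$ are i.i.d. with mean zero and covariance $I_k$. Each coordinate has fourth moment $3+\Delta$, for a fixed constant $\Delta$. Also $E\prod_rZ_{1,r}^{\nu_r}=\prod_rEZ_{1,r}^{\nu_r}$ for all nonnegative integers $\nu_r$ with sum $4$.

**Theorem 2.** *Assume $\pi_{22}>0$. Suppose that model B holds or, more generally, that for some $K_n=o(\sqrt n)$,*
$$
E\{x^T(X_1-\mu)\}^4\le K_n(x^T\Sigma x)^2\quad\text{for all }x\in\mathbb R^d .
\tag{4}
$$
*Then (3) holds with $\delta=2$, and so $\tilde l(\mu_0)\xrightarrow{d}\chi^2_2$ under $H_0$.*

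For the power, let $\chi^2_{2,\tau}$ denote a chi-square variable with two degrees of freedom and noncentrality parameter $\tau$.

**Theorem 3.** *Assume $\pi_{22}>0$ and (2). For any sequence of differences $\mu-\mu_0$, put*
$$
\tau=\frac{m\|\mu-\mu_0\|^4}{\pi_{11}}+\frac{4m\{\mathbf 1_d^T(\mu-\mu_0)\}^2}{\pi_{22}} .
$$
*Then, for every fixed $x>0$,*
$$
P\{\tilde l(\mu_0)>x\}=P(\chi^2_{2,\tau}>x)+o(1).
\tag{5}
$$

By Theorems 1 and 2, model B implies (2). Taking $x$ to be the $(1-\alpha)$ quantile of $\chi^2_2$ therefore recovers Theorem 3 of PQW.

**Remark 1.** The order $o(\sqrt n)$ in Theorem 2 cannot be replaced by $O(\sqrt n)$. Take $d=1$ and $\mu=\mu_0=0$. Let $X_1$ equal $\pm m^{1/4}$ with probability $m^{-1/2}/2$ each, and $0$ otherwise. Then $EX_1^2=1$ and $EX_1^4=\sqrt m$, while $P\{u_j(0)\ne0\}=1/m$. With probability tending to $e^{-1}$, exactly one $u_j(0)$ is nonzero. Its weight in (1) must then vanish, so $\tilde l(0)=\infty$.

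This example also shows that the fourth moments in model B cannot be allowed to be merely $o(m)$, as stated in Remark 1 of PQW. Their theorems are unaffected.

## 3. Proofs

Norms are Euclidean. For $y_1,\ldots,y_m\in\mathbb R^2$, write
$$
L=L(y_1,\ldots,y_m),\qquad s=\sum_jy_j,\qquad V=\sum_jy_jy_j^T .
$$
Weights satisfying the constraints in (1) are called admissible. Besides the continuous mapping and Slutsky theorems, the only limit theorem we quote is Lévy's: pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution.

**Lemma 1.** *Let $\theta\in\mathbb R^2$ and $h_j=\theta^Ty_j$, and suppose that $\eta=\max_j|h_j|<1$. Then*
$$
L\le\prod_j(1+h_j)^{-1}.
\tag{6}
$$
*If also $V\theta=s$, then*
$$
L\ge\prod_j(1-h_j)e^{h_j}.
\tag{7}
$$
*If $V\theta=s$ and $\eta\le1/2$, then $|-2\log L-Q|\le2\eta Q$, where $Q=\theta^Ts$.*

*Proof.* For admissible weights, the nonnegative numbers $w_j(1+h_j)$ have average $1$. Their product is therefore at most $1$, which is (6).

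If $V\theta=s$, then $\sum_j(1-h_j)y_j=s-V\theta=0$. Thus $w_j=(1-h_j)/(1-\bar h)$ are admissible, where $\bar h=m^{-1}\sum_jh_j$. Since $0<1-\bar h\le e^{-\bar h}$, their product is at least the right side of (7).

Finally, $V\theta=s$ gives $\sum_jh_j=\sum_jh_j^2=Q$. For $|z|\le1/2$ we have
$$
|\log(1+z)-z+z^2/2|\le|z|^3 .
\tag{8}
$$
So the logarithms of the bounds in (6) and (7) both lie within $\sum_j|h_j|^3\le\eta Q$ of $-Q/2$. ∎

**Lemma 2.** *Put $\rho(y)=\min(\|y\|^2,\|y\|^3)$. For each $n$, let $y_1,\ldots,y_m$ be i.i.d. in $\mathbb R^2$, and suppose that*
$$
mEy_1\to b,\qquad mEy_1y_1^T\to I_2,\qquad mE\rho(y_1)\to0 .
\tag{9}
$$
*Then $-2\log L\xrightarrow{d}\chi^2_{2,\|b\|^2}$.*

*Proof.* Fix $t\in\mathbb R^2$ and a symmetric $2\times2$ matrix $A$, and let $f(y)=t^Ty+y^TAy$. There is a constant $C$, depending only on $t$ and $A$, such that
$$
\bigl|e^{\mathrm if(y)}-1-\mathrm if(y)+\tfrac12(t^Ty)^2\bigr|\le C\rho(y)\quad\text{for all }y\in\mathbb R^2 .
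$$
For $\|y\|\le1$ this is Taylor's formula, and for $\|y\|>1$ each term on the left is $O(\|y\|^2)$. By independence and (9),
$$
Ee^{\mathrm i\{t^Ts+\operatorname{tr}(AV)\}}
=\Bigl(1+\frac{\mathrm it^Tb+\mathrm i\operatorname{tr}A-\|t\|^2/2+o(1)}m\Bigr)^m
\to e^{\mathrm it^Tb-\|t\|^2/2+\mathrm i\operatorname{tr}A}.
$$
Hence $(s,V)\xrightarrow{d}(G,I_2)$, where $G\sim N(b,I_2)$. Also, for $0<\varepsilon\le1$, Markov's inequality gives
$$
P\bigl(\max_j\|y_j\|>\varepsilon\bigr)\le\varepsilon^{-3}\,mE\rho(y_1)\to0 .
$$

With probability tending to one, $V$ is invertible, and we take $\theta=V^{-1}s=O_p(1)$ in Lemma 1. Then $\eta\le\|\theta\|\max_j\|y_j\|\xrightarrow{p}0$ and $Q=s^TV^{-1}s\xrightarrow{d}\|G\|^2$. The last assertion of Lemma 1 gives the result. ∎

Below, $U=X_1-\mu$ and $U'=X_{m+1}-\mu$. These vectors are independent and centered. We abbreviate $u=u_1(\mu)=U^TU'$ and $v=v_1(\mu)=\mathbf 1_d^T(U+U')$.

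**Proof of Theorem 1.** We have $Eu=Ev=0$, $Eu^2=E(U^T\Sigma U)=\pi_{11}$ and $Ev^2=\pi_{22}$. Also $Euv=0$, because $E(u\mid U)=E(u\mid U')=0$. Thus $EW_1=0$ and $EW_1W_1^T=I_2$.

For $z\ge0$ and $\varepsilon>0$, we have $\min(1,z)\le\varepsilon+(z/\varepsilon)^\delta$. The expectation in (2) is therefore at most
$$
2\varepsilon+\varepsilon^{-\delta}m^{-\delta/2}E\|W_1\|^{2+\delta}.
$$
As $\varepsilon$ is arbitrary, (3) implies (2).

Now assume (2) and $H_0$, and take $y_j=W_j/\sqrt m$. Rescaling the two coordinates does not change the admissible weights, so $\tilde l(\mu_0)=-2\log L$. The first two conditions in (9) hold with $b=0$, and the third is exactly (2). Lemma 2 applies. ∎

**Proof of Corollary 1.** Put $p=2+\delta$. By Jensen's inequality,
$$
E\|U\|^p\le d^{p/2-1}\sum_rE|U_r|^p=O(d^{p/2}).
$$
Since $|u|\le\|U\|\|U'\|$ and $|v|\le\sqrt d\,(\|U\|+\|U'\|)$, both $E|u|^p$ and $E|v|^p$ are $O(d^p)$. Moreover, $\pi_{11}\ge d\lambda_1^2$ and $\pi_{22}\ge2d\lambda_1$. Hence $E\|W_1\|^p=O(d^{p/2})=o(n^{\delta/2})$. ∎

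**Proof of Theorem 2.** Under model B, for any $g\in\mathbb R^k$,
$$
E(g^TZ_1)^4=3\|g\|^4+\Delta\sum_rg_r^4\le(3+|\Delta|)\|g\|^4 .
$$
Taking $g=\Gamma^Tx$ gives (4) with $K_n=3+|\Delta|$.

Now assume (4), and let $\phi_r$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_r$. Apply (4) conditionally on $U$, then Minkowski's inequality, then (4) again:
$$
Eu^4\le K_nE\Bigl\{\sum_r\lambda_r(\phi_r^TU)^2\Bigr\}^2
\le K_n\Bigl[\sum_r\lambda_r\{E(\phi_r^TU)^4\}^{1/2}\Bigr]^2
\le K_n^2\pi_{11}^2 .
$$
Also $Ev^4\le16E(\mathbf 1_d^TU)^4\le4K_n\pi_{22}^2$. Therefore $E\|W_1\|^4\le2K_n^2+8K_n=o(n)$. ∎

**Proof of Theorem 3.** Put $a=\mu-\mu_0$ and
$$
y_j=\Bigl(\frac{u_j(\mu_0)}{\sqrt{m\pi_{11}}},\ \frac{v_j(\mu_0)}{\sqrt{m\pi_{22}}}\Bigr)^T,\qquad
b_n=\sqrt m\Bigl(\frac{\|a\|^2}{\sqrt{\pi_{11}}},\ \frac{2\,\mathbf 1_d^Ta}{\sqrt{\pi_{22}}}\Bigr)^T .
$$
Then $\tilde l(\mu_0)=-2\log L$ and $\|b_n\|^2=\tau$. Expanding about $\mu$ gives
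$$
y_1=\frac{W_1}{\sqrt m}+R,\qquad R=\frac{b_n}m+\Bigl(\frac{a^T(U+U')}{\sqrt{m\pi_{11}}},\ 0\Bigr)^T .
$$
Since $a^T\Sigma a\le\sqrt{\pi_{11}}\,\|a\|^2$, it follows that
$$
mEy_1=b_n,\qquad mE\|R\|^2=\frac\tau m+\frac{2a^T\Sigma a}{\pi_{11}}\le\frac\tau m+2\sqrt{\frac\tau m}.
\tag{10}
$$
Every subsequence has a further subsequence along which either $b_n$ converges or $\tau\to\infty$. It suffices to prove (5) in these two cases.

Suppose that $b_n\to b$. Then $mE\|R\|^2\to0$ by (10), so $mEy_1y_1^T\to I_2$ by the Cauchy–Schwarz inequality. Since $\|y+z\|\le2\max(\|y\|,\|z\|)$, we have $\rho(y+z)\le8\rho(y)+8\|z\|^2$. Together with (2), this gives $mE\rho(y_1)\to0$. By Lemma 2, both probabilities in (5) tend to $P(\chi^2_{2,\|b\|^2}>x)$.

Suppose that $\tau\to\infty$. By (10), $mE\|y_1\|^2\le4+2mE\|R\|^2=o(\tau)$. Take $\theta=xb_n/\tau$ and $h_j=\theta^Ty_j$. Then
$$
E\sum_jh_j=x,\qquad \operatorname{Var}\sum_jh_j\le E\sum_jh_j^2\le\frac{x^2\,mE\|y_1\|^2}{\tau}\to0 .
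$$
Thus $\sum_jh_j\xrightarrow{p}x$ and $\sum_jh_j^2\xrightarrow{p}0$. In particular, $\max_j|h_j|\le1/2$ with probability tending to one. On that event, (6) and (8) yield
$$
\tilde l(\mu_0)\ge2\sum_jh_j-2\sum_jh_j^2 ,
$$
and the right side converges in probability to $2x>x$. Hence $P\{\tilde l(\mu_0)>x\}\to1$. Since $P(\chi^2_{2,\tau}>x)\to1$ as well, (5) follows. ∎
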